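\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=3cm, right=3cm, top=3cm, bottom=3cm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\g}{\mathrm{g}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\fr}{f_{\mathrm{red}}}
\newcommand{\fb}{f_{\mathrm{blue}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\NEXP}{\mathsf{NEXP}}

\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}

\title[Minimal decompositions in bounded embedding dimension]{Intractability of minimal irreducible decompositions of numerical semigroups with bounded embedding dimension}
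\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{numerical semigroups, irreducibility, embedding dimension, integer programming, computational complexity.}
\subjclass[2020]{20M14, 68Q17, 90C10, 11D07}

\begin{document}

\begin{abstract}
We study the least number of irreducible, or $m$-irreducible, numerical semigroups whose intersection is a given numerical semigroup. We prove that there is a constant $e$ such that deciding whether this number is at most two is $\NEXP$-complete for semigroups given by at most $e$ generators written in binary. Hence, unconditionally, the problem has no polynomial time algorithm and no integer linear programming model that can be written in polynomial time. This follows from a characterization: a bounded function $\varphi\ge 2$ is the least number of components along a family $\langle P_1(n),\ldots,P_l(n)\rangle$, with $P_i\in\Z[n]$, if and only if all the sets $\{n:\varphi(n)\le j\}$ belong to the class $\NE$. We also deduce that it is undecidable whether such a family has a member with two components, and that approximation within any given constant factor is $\NEXP$-hard for a number of generators that depends only on the factor. The constant $e$ is large and we do not estimate it.
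\end{abstract}

\maketitle

\section{Introduction}

Many hard problems of discrete optimization become tractable when the dimension is fixed. The model result is Lenstra's algorithm for integer programming \cite{lenstra}, and numerical semigroups provide some of the best known applications of this principle.

A numerical semigroup is a submonoid $S$ of $(\Z_+,+)$ with finite complement. Its multiplicity is its least positive element, and its embedding dimension is the least size of a system of generators. If the number of generators is arbitrary, the Frobenius problem is complete for the second level of the polynomial hierarchy (see \cite{matsubara,rothvoss}). If it is fixed, the Frobenius number and the genus can be computed in polynomial time, by the theorems of Kannan \cite{kannan} and of Barvinok and Woods \cite{bw}. There is a parallel regularity phenomenon for semigroups $S_n$ generated by a fixed list of polynomials in $n$. Extending work of Shen, Bogart, Goodrick and Woods \cite{bgw} proved that the Frobenius number, the genus, the type and the Betti numbers of $S_n$ are eventually quasi-polynomial, and that the set of $n$ for which $S_n$ is irreducible is eventually periodic.

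Every numerical semigroup is a finite intersection of irreducible ones. The least number of terms, $\rr(S)$, was bounded by Rosales and Branco \cite{rb}, and its determination appears in the problem list \cite{problems}. Bogart and Seyed Fakhari \cite{bsf} showed that it is unbounded. Other lengths of decompositions are studied in \cite{gs,gso}. Blanco and Rosales \cite{br} introduced the variant $\rr_m(S)$, in which all the terms keep the multiplicity $m$ of $S$. Blanco and Puerto \cite{bp} formulated its computation as an integer linear program with $O(m^2)$ variables, and used Lenstra's theorem to conclude that it is polynomial for each fixed $m$. The embedding dimension never exceeds $m$ and is often far smaller. It is therefore natural to ask whether their conclusion holds for a fixed number of generators, and whether $\rr(S_n)$ and $\rr_m(S_n)$ are eventually quasi-polynomial.

In this paper we answer both questions in the negative, and we determine exactly which bounded functions with values at least $2$ occur as $\rr(S_n)$ or $\rr_m(S_n)$. They are those whose sublevel sets lie in $\NE$, that is, can be recognized in nondeterministic time polynomial in $n$ (Theorem \ref{theo:main}). For instance, there is a polynomial family in which $S_n$ is an intersection of two irreducible numerical semigroups precisely when $n$ is prime.

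It follows that, for a sufficiently large fixed number of generators, deciding whether $\rr(S)\le 2$, or whether $\rr_m(S)\le 2$, is $\NEXP$-complete (Corollary \ref{cor:nexp}). Since $\NP\ne\NEXP$ is a theorem, this is an unconditional intractability result. By contrast, for the same inputs one can decide in polynomial time whether $\rr(S)=1$. It also follows that, for some $\delta>0$, no integer linear model for the problem can be written in time $m^\delta$ times a polynomial in the input length (Corollary \ref{cor:ilp}), and that the existence of some $n$ with $\rr(S_n)=2$ is undecidable (Corollary \ref{cor:spectra}). The closest hardness results in fixed dimension that we know are those of Nguyen and Pak \cite{np} for Presburger sentences, which concern levels of the polynomial hierarchy.

The proof stores a computation in the gaps of a semigroup. The difficulty is that boundedly many generators must produce an unbounded array of gaps, impose the right incompatibilities among them, and leave no other gap that needs a component of its own. Some ingredients have precedents. The use of a fixed local constraint system whose only input is an integer goes back to Jones and Selman \cite{js} and to Gottesman and Irani \cite{gi}. Our amplification step is in the spirit of the hardness of hypergraph coloring \cite{drs} and of the combinatorial gap theorem of Barto and Kozik \cite{bk}. Large syzygy modules and large type with four generators were first obtained by Bresinsky \cite{bresinsky} and Backelin (see \cite{fgh}). Placing ideals of a semigroup in different residue classes is the idea behind numerical duplication \cite{ds}.

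Section \ref{sec:prelim} collects the definitions and known results that we use. In Section \ref{sec:schemes} we translate computations into covering problems described by difference inequalities. In Section \ref{sec:base} these inequalities are replaced by membership in a symmetric numerical semigroup. In Section \ref{sec:decomp} we build a semigroup whose decompositions solve the covering problem. Section \ref{sec:main} contains the main theorem and its consequences.

\section{Preliminaries}
\label{sec:prelim}

We write $\Z_+=\{0,1,\ldots\}$ and $\N=\{1,2,\ldots\}$, and $[a,b]$ denotes an interval of integers. For a numerical semigroup $S$, the elements of $\Z_+\setminus S$ are its \emph{gaps}, their number is the \emph{genus} $\g(S)$, and the largest integer outside $S$ is the \emph{Frobenius number} $\F(S)$. The multiplicity is $\m(S)$. We call $S$ \emph{symmetric} if $\F(S)-x\in S$ for all $x\in\Z\setminus S$.

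\begin{defi}[Minimal decompositions]
A numerical semigroup is \emph{irreducible} if it is not the intersection of two strictly larger numerical semigroups. One of multiplicity $m$ is \emph{$m$-irreducible} if it is not the intersection of two strictly larger numerical semigroups of multiplicity $m$.

We denote by $\rr(S)$ the least number of irreducible numerical semigroups with intersection $S$, and by $\rr_m(S)$ the least number of $m$-irreducible ones with intersection $S$, where always $m=\m(S)$.
\end{defi}

\begin{prop}[see \cite{rgs}]
\label{prop:irr}
Let $T$ be a numerical semigroup.
\begin{enumerate}
\item $T$ is irreducible if and only if $\F(T)-x\in T$ for every $x\in\Z\setminus T$ with $2x\ne\F(T)$. This is also equivalent to $\g(T)=\lceil(\F(T)+1)/2\rceil$.
\item If $h$ is a gap of $T$, then $T$ is contained in an irreducible numerical semigroup with Frobenius number $h$. That semigroup is symmetric if $h$ is odd.
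\end{enumerate}
\end{prop}

\begin{prop}[\cite{br}]
\label{prop:mirr}
A numerical semigroup $T$ of multiplicity $m$ is $m$-irreducible if and only if $\g(T)\in\{m-1,m,\lceil(\F(T)+1)/2\rceil\}$. In particular, if $\F(T)>2m$, then $T$ is $m$-irreducible if and only if it is irreducible.
\end{prop}

Our lower bounds rest on the following observation.

\begin{lem}
\label{lem:obstruction}
Let $S$ have multiplicity $m$, let $T\supseteq S$ be irreducible or $m$-irreducible, and let $h=\F(T)$. If $x_1,\ldots,x_j$ are gaps of $T$, not necessarily distinct, all greater than $2m$ and than $\F(S)/2$, then
$$h-\sum_{i=1}^j(h-x_i)\notin S.$$
\end{lem}

\begin{proof}
We may assume $j\ge1$. Then $h>2m$, so $T$ is irreducible. Since $2x_i>\F(S)\ge h$, every $h-x_i$ lies in $T$. If the displayed number were in $S$, we would get $h\in T$.
\end{proof}

The next example is not needed later, but it shows the mechanism in its simplest form.

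\begin{ex}
\label{ex:four}
Let $n\ge2$, $m=n(n+3)$, $q=n+2$ and $S=\langle m,m+1,m+q,m+q+1\rangle$. Then $\rr(S)\ge n$ and $\rr_m(S)\ge n$.

Indeed, $S=\{hm+i+jq: 0\le i,j\le h\}$. Put $x_j=nm+jq-1$. The gaps of $S$ greater than $nm$ are $x_1,\ldots,x_n$, while $x_j=(n-1)m+(n-1)+(n+j)q\in S$ for $-n\le j\le-1$. A component that omits $x_j$, with $1\le j\le n$, has Frobenius number $x_l$ for some $l\in[j,n]$. By Lemma \ref{lem:obstruction}, $x_{l-i(l-j)}\notin S$ for all $i\ge0$. If $l>j$, one of these indices falls in $[-n,-1]$, which is impossible. So each of $x_1,\ldots,x_n$ is the Frobenius number of a component.
\end{ex}

\begin{defi}[Polynomial families]
A \emph{polynomial family with $e$ generators} is a sequence of numerical semigroups $S_n=\langle P_1(n),\ldots,P_e(n)\rangle$, $n\in\N$, where $P_1,\ldots,P_e\in\Z[n]$ are positive on $\N$. The generators need not be minimal.
\end{defi}

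All polynomials in this paper have integer coefficients, and inputs of algorithms are written in binary. A set $A\subseteq\N$ belongs to $\NE$ if it is accepted in nondeterministic time $2^{O(\nu)}$, where $\nu$ is the length of the input. Equivalently, $\{1^n:n\in A\}\in\NP$. The class $\NEXP$ is defined in the same way with time $2^{\nu^{O(1)}}$. By the nondeterministic time hierarchy theorem \cite{sfm}, some set in $\NE$ is not accepted in nondeterministic time $O(2^{\nu})$. In particular, $\NP\neq\NEXP$.

\begin{lem}
\label{lem:upper}
If $S$ is given by generators not exceeding $a$, then $\rr(S)\le j$ and $\rr_m(S)\le j$ can each be verified in nondeterministic time polynomial in $a$ and in the input length.
\end{lem}

\begin{proof}
We have $\F(S)<a^2$. Hence a minimal decomposition has at most $a^2$ terms, and each term is determined by a subset of $[0,a^2]$. We guess these subsets and check closure under addition, the intersection, and the genus condition of Proposition \ref{prop:irr} (for $\rr_m$, the multiplicity and the condition of Proposition \ref{prop:mirr}).
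\end{proof}

\section{Covering schemes}
\label{sec:schemes}

In this section we express sets in $\NE$ by covering problems with a finite description. A \emph{difference inequality} has the form $\xi-\xi'\le c(n)$, where $c$ is a polynomial and each of $\xi,\xi'$ is an integer unknown or $0$.

\begin{defi}[Schemes]
\label{def:scheme}
A \emph{scheme} consists of the following data, which do not depend on $n$.
\begin{itemize}
\item A finite set $\Theta$ of \emph{sorts}. Each $\tau\in\Theta$ has a dimension $d_\tau$ and a polynomial $N_\tau$ that is positive on $\N$. For $n\in\N$, the \emph{vertices of sort $\tau$} are the pairs $(\tau,x)$ with $x\in[0,N_\tau(n)]^{d_\tau}$. The set of all vertices is $V_n$.
\item A finite nonempty set of \emph{rules}, each red or blue. A rule $\rho$ has a \emph{support} $\Theta_\rho\subseteq\Theta$ with $\#\Theta_\rho\ge2$, and a nonempty finite system of difference inequalities in the coordinates of one vertex of each sort in $\Theta_\rho$. In no inequality are $\xi$ and $\xi'$ coordinates of the same vertex. The red rules have pairwise different supports, all of size $2$.
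\end{itemize}
An \emph{edge} of $\rho$ is a set of vertices, one of each sort in $\Theta_\rho$, that satisfies the system. It has the color of $\rho$. A set of vertices is \emph{red-free} (\emph{blue-free}) if it contains no red (blue) edge.

A \emph{$k$-cover} is a list of $k$ possibly empty sets, each red-free or blue-free, whose union is $V_n$. It is \emph{mixed} if its first set is red-free and its second set is blue-free.
\end{defi}

We call a family of sets $X_n\subseteq\Z^d$ \emph{definable} if it is described by a fixed Boolean combination of difference inequalities. The negation of $\xi-\xi'\le c$ is $\xi'-\xi\le-c-1$, so such a family is a finite union of solution sets of systems of difference inequalities. Coordinate projections of definable families are definable, because an integer subject to finitely many integer lower and upper bounds exists exactly when no lower bound exceeds an upper bound. For objects that also carry a sort from a fixed finite set, definable means definable for each choice of sorts.

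\begin{lem}[Cook--Levin]
\label{lem:cook}
Let $A\in\NE$. There are a finite alphabet $\Gamma$, an integer $w\geq 1$, a polynomial $N$ and a definable family of nonempty sets $\Phi_n$ of clauses, each with $w$ literals in the Boolean variables indexed by $\Gamma\times[0,N(n)]^2$, such that $\Phi_n$ is satisfiable if and only if $n\in A$.
\end{lem}

\begin{proof}
We use the usual tableau (see \cite[Section 7.4]{sipser}) of a nondeterministic one-tape machine that accepts $\{1^n:n\in A\}$ in polynomial time and repeats its final configuration. The variable $(\gamma,i,j)$ says that cell $(i,j)$ holds the symbol $\gamma$. The clauses say that each cell holds exactly one symbol, that the outer columns hold end markers, that row $0$ is the initial configuration, that no $2\times3$ window is illegal, and that the last row contains no state other than the accepting one. These clauses have bounded length, which we equalize by repeating literals. The positions in them are restricted only by conditions such as $i=0$, $i=N(n)$, $2\le j\le n+1$ or $j'=j+1$. Hence the family is definable.
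\end{proof}

We now amplify the difference between satisfiable and unsatisfiable formulas without losing definability. Fix $A$ and $\Phi_n$ as above and an integer $K\ge2$, and put
$$q=K(K+1),\qquad t=Kq,\qquad u=(w+1)^{q+t}.$$
A \emph{test} is a tuple $(g;X_1,\ldots,X_t)$, where $g\subseteq\{0,1\}^t$ and the $X_i$ are Boolean variables, with repetitions allowed. Its sort consists of $g$ and the letters of the $X_i$, and it has $2t$ coordinates in $[0,N(n)]$. An assignment \emph{passes} the test if its values on $X_1,\ldots,X_t$ form a point of $g$. Otherwise it \emph{fails} the test.

Two tests, possibly equal, \emph{clash} if they have the same tuple of variables and disjoint sets $g$. A $u$-tuple of tests is \emph{unavoidable} if there are $u$ clauses of $\Phi_n$ such that every assignment satisfying them passes one of the tests. Repeated tests and repeated clauses are allowed.

Unavoidability is definable. Indeed, once the sorts of the tests and the letters and signs in the clauses are fixed, the condition depends only on which variables coincide. We add the requirement that the clauses lie in $\Phi_n$, project away their coordinates, and take the union over their letters and signs.

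\begin{lem}
\label{lem:gap}
If $n\notin A$, the set of all tests is not a union of $K$ sets, each of which has no clashing pair or has no unavoidable tuple.
\end{lem}

\begin{proof}
Let $C$ be a nonempty set of tests with no unavoidable tuple. By a \emph{condition} on an assignment we mean that it satisfies a given clause of $\Phi_n$, or that it fails a given test of $C$. A partial assignment is \emph{$h$-good} if every set of at most $h$ conditions is met by some total extension of it. By the choice of $C$, the empty assignment is $u$-good. For $h\ge1$, a $(w+1)h$-good partial assignment $\alpha$ has two properties.
\begin{enumerate}
\item[(i)] For every unassigned variable $X$, one of the two extensions of $\alpha$ to $X$ is $h$-good.
\item[(ii)] For some unassigned variable $X$, both extensions are $h$-good.
\end{enumerate}
If (i) failed, the union of the two obstructing sets would show that $\alpha$ is not $2h$-good. Suppose that (ii) fails. Then for each variable $X$ there are a value $a(X)$ and a set of at most $h$ conditions that force every extension of $\alpha$ meeting them to give $X$ the value $a(X)$. (For an assigned variable, take the empty set.) As $\Phi_n$ is unsatisfiable, the assignment $a$ violates a clause. This clause and the sets attached to its variables form at most $wh+1$ conditions that no extension of $\alpha$ meets, a contradiction.

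Starting from the empty assignment, we apply (ii) $q-1$ times, each time replacing one partial assignment by two. We obtain $q$ partial assignments that are $(w+1)^t$-good and involve fewer than $q$ variables in total. Any two of them disagree on some variable.

Now suppose that there is a union as in the statement. Carry out this construction for each of its nonempty members $C$ without unavoidable tuples, and let $X_1,\ldots,X_t$ list all the variables involved, padded arbitrarily. By (i), all the partial assignments extend to $1$-good assignments of these variables. Thus each such $C$ gives a set $I_C\subseteq\{0,1\}^t$ of $q$ points. By $1$-goodness, $(g;X_1,\ldots,X_t)\notin C$ whenever $g$ meets $I_C$.

There are at most $K$ sets $I_C$, each of size $K(K+1)$. Choosing points greedily, we find pairwise disjoint sets $g_0,\ldots,g_K$, each meeting every $I_C$. The tests $(g_i;X_1,\ldots,X_t)$ must then all lie in members without clashing pairs. Two of them, with different indices, lie in the same member, and they clash.
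\end{proof}

\begin{prop}
\label{prop:scheme}
Let $k\ge3$ and let $\varphi:\N\to[2,k]$ be such that $\{n:\varphi(n)\le j\}\in\NE$ for all $j$. There is a scheme such that, for every $n$, the set $V_n$ has a mixed $\varphi(n)$-cover and, if $\varphi(n)\ge3$, has no $(\varphi(n)-1)$-cover.
\end{prop}

\begin{proof}
For each $K\in[2,k-1]$ we build a scheme $\Sigma_K$ from the tests attached to $K$ and to $A=\{n:\varphi(n)\le K\}$. Its vertices are the triples $(v,a,b)$, where $v$ is a test, $a\in[0,K]$ and $b\in[1,2uK]$. The label $(a,b)$ is part of the sort. The edges are as follows.
\begin{itemize}
\item Red: the pairs $\{(v,a,b),(v',a',b')\}$ such that $v$ and $v'$ clash and $a\ne a'$.
\item Blue: the sets $\{(v_i,a_i,b_i),(v_i,a_i',b_i'):1\le i\le u\}$ such that $(v_1,\ldots,v_u)$ is unavoidable, the $2u$ labels are distinct, and $a_i\ne a_i'$ for all $i$.
\end{itemize}
These edges come from rules as in Definition \ref{def:scheme}. A pair of sorts either has no red edges or needs a single red rule, which says that the coordinates of the two vertices agree. For the blue edges, fix the sorts of the $v_i$, the labels, and one of the finitely many systems that describe unavoidability. The rule says that the two copies of each $v_i$ have equal coordinates, and that each inequality $\xi-\xi'\le c(n)$ of the system holds, with $\xi$ read in a first copy and $\xi'$ in a second copy.

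The scheme $\Sigma_K$ has three properties.

First, the value of $a$ divides the vertices into $K+1$ sets that contain no edge.

Second, if $\varphi(n)\le K$, there is a mixed $2$-cover. Take an assignment that satisfies $\Phi_n$. The vertices whose test it passes form a red-free set, and the others form a blue-free set.

Third, if $\varphi(n)>K$, there is no $K$-cover. Suppose that there is one. For each test $v$ and each $a$, some member contains at least $2u$ of the vertices $(v,a,b)$. For a given $v$, the same member $C$ works for two values of $a$, and we assign $v$ to $C$. If the tests assigned to $C$ include a clashing pair, then $C$ contains a red edge. If they include an unavoidable tuple, we can choose $2u$ distinct labels one after another and obtain a blue edge in $C$. This contradicts Lemma \ref{lem:gap}.

Let the scheme be the disjoint union of $\Sigma_2,\ldots,\Sigma_{k-1}$. Given $n$, we use the first property for $K<\varphi(n)$ and the second for $K\ge\varphi(n)$. Uniting the sets with the same index gives a mixed $\varphi(n)$-cover. The last assertion is the third property for $K=\varphi(n)-1$.
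\end{proof}

\section{The symmetric semigroup of a scheme}
\label{sec:base}

In this section and the next we fix a scheme, and we let $p\ge2$ be the largest size of a support. We usually omit the argument $n$. We first describe vertices and edges by translates of a cone, and then project the cone onto a numerical semigroup.

\subsection{Vertices and edges in a cone}

Number the inequalities of all the rules from $1$ to $s$, so that each number belongs to one rule. Let $c_\iota$ be the right-hand side of inequality $\iota$. With $\|\cdot\|$ denoting the $\ell^1$ norm, put
$$\K=\{(h,i)\in\Z\times\Z^{2s}:\|i\|\le h\}.$$

For a vertex $v=(\tau,x)$, let $\psi_\iota(v)$ be its contribution to the left-hand side of inequality $\iota$. This is $x_j$ or $-x_j$ if the inequality involves the $j$th coordinate of the vertex of sort $\tau$, and it is $0$ if no such coordinate is involved. Define
$$\hat y(v)=\big(0;\ \psi_1(v),-\psi_1(v),\ldots,\psi_s(v),-\psi_s(v)\big).$$
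Let $R=2\sum_\tau N_\tau$. For a rule $\rho$, put $c_{\rho,\iota}=c_\iota$ if $\iota$ belongs to $\rho$, and $c_{\rho,\iota}=R$ otherwise. Define
$$\hat b_\rho=\Big(\sum_{\iota=1}^s(c_{\rho,\iota}+R);\ c_{\rho,1},R,\ldots,c_{\rho,s},R\Big).$$

\begin{lem}
\label{lem:edges}
Vertices $v_\tau$, one of each sort $\tau\in\Theta_\rho$, form an edge of $\rho$ if and only if $\hat b_\rho-\sum_\tau\hat y(v_\tau)\in\K$.
\end{lem}

\begin{proof}
Put $\eta_\iota=\sum_\tau\psi_\iota(v_\tau)$, so that $|\eta_\iota|\le R$. The $\iota$th pair of coordinates contributes $|c_{\rho,\iota}-\eta_\iota|+R+\eta_\iota$ to the norm. This is at least $c_{\rho,\iota}+R$, with equality exactly when $\eta_\iota\le c_{\rho,\iota}$. So the vector lies in $\K$ if and only if $\eta_\iota\le c_{\rho,\iota}$ for all $\iota$. For the $\iota$ that do not belong to $\rho$ this always holds.
\end{proof}

The next lemma is what keeps the number of generators bounded. It writes a union of many translates of $\K$ as an intersection of few.

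\begin{lem}
\label{lem:vertices}
For each sort $\tau$ there is a nonempty finite list $\hat G_\tau$ of vectors of polynomials such that, for every $n$,
$$\bigcap_{\hat g\in\hat G_\tau}(\hat g+\K)=\bigcup_{v\text{ of sort }\tau}(\hat y(v)+\K).$$
\end{lem}

\begin{proof}
Write $N=N_\tau$ and $d=d_\tau$. We have $\hat y(\tau,x)=(0,\sum_{j=1}^dx_j\varepsilon_j)$ for vectors $\varepsilon_j\in\{0,\pm1\}^{2s}$. Their supports $J_j$ have even size. They are pairwise disjoint, because no inequality involves two coordinates of one vertex. Let $J=\bigcup_jJ_j$.

For each $H\subseteq J$ that contains exactly half of every $J_j$, let $\varepsilon_H$ agree with $\sum_j\varepsilon_j$ on $H$ and vanish elsewhere. Let $\hat G_\tau$ consist of the vectors $(-N\,\#J/2,\ N\varepsilon_H)$. The statement amounts to
$$\max_H\|i-N\varepsilon_H\|-\frac{N\,\#J}{2}=\min_{x\in[0,N]^d}\Big\|i-\sum_jx_j\varepsilon_j\Big\|\qquad\text{for all }i\in\Z^{2s}.$$
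The coordinates outside $J$ contribute equally to both sides, and the rest splits as a sum over the blocks $J_j$. After changing signs of coordinates, it suffices to prove, for integers $i_1\le\cdots\le i_{2a}$, that
$$\max_{\#H=a}\Big(\sum_{l\in H}|i_l-N|+\sum_{l\notin H}|i_l|\Big)-aN=\min_{x\in[0,N]}\sum_{l=1}^{2a}|i_l-x|.$$
Moving an $i_l\notin[0,N]$ to the nearest endpoint lowers both sides by the same amount. So we may assume that all $i_l\in[0,N]$. Then both sides equal $\sum_{l>a}i_l-\sum_{l\le a}i_l$, attained at $H=[1,a]$ and at $x=i_a$.
\end{proof}

\subsection{Projection onto a numerical semigroup}

Choose a polynomial $E\ge1$ that bounds, for every $n$, the absolute values of the coordinates of all the $\hat y(v)$, all the $\hat b_\rho$ and all the members of the lists $\hat G_\tau$. Put
$$Q=8s(p+1)E,\qquad \mu_j=j\,(2s)!\,Q,\qquad\lambda_j=2\mu_j+1\quad(1\le j\le 2s),\qquad\Lambda=\prod_j\lambda_j.$$
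The $\lambda_j$ are pairwise coprime, by G\"odel's familiar argument: a prime dividing two of them divides their difference, hence $2(2s)!Q$, and hence $1$. Define
$$\pi(h,i)=\Lambda h+\sum_{j=1}^{2s}\frac{\Lambda}{\lambda_j}\,i_j,\qquad B=\pi(\K)=\Big\langle\Lambda,\ \Lambda\pm\frac{\Lambda}{\lambda_1},\ \ldots,\ \Lambda\pm\frac{\Lambda}{\lambda_{2s}}\Big\rangle.$$
We call $(h,i)$ \emph{reduced} if $|i_j|\le\mu_j$ for all $j$. By the Chinese remainder theorem, every integer is the image of exactly one reduced vector.

\begin{lem}
\label{lem:B}
A reduced vector lies in $\K$ if and only if its image lies in $B$. Moreover, $B$ is a symmetric numerical semigroup with $\F(B)=\pi(\sum_j\mu_j-1;\mu_1,\ldots,\mu_{2s})$.
\end{lem}

\begin{proof}
Let $(h,i)\in\K$. If $i_j>\mu_j$, replace $(h,i_j)$ by $(h+1,i_j-\lambda_j)$. If $i_j<-\mu_j$, replace it by $(h-1,i_j+\lambda_j)$. Either move preserves the image and lowers $\|i\|$ by at least $1$, so the vector stays in $\K$. After finitely many moves it is reduced. This proves the first assertion.

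Let $F$ be the number in the statement, and let $(h,i)$ be reduced, with $\nu$ negative entries in $i$. The reduced vector $(h',i')$ with image $F-\pi(h,i)$ has $i_j'=\mu_j-i_j$ if $i_j\ge0$, and $i_j'=\mu_j-i_j-\lambda_j$ if $i_j<0$. Therefore
$$h'=\sum_j\mu_j-1-h+\nu,\qquad\|i'\|=\sum_j\mu_j-\|i\|+\nu.$$
So $\|i'\|\le h'$ if and only if $h<\|i\|$. Thus, for every integer $z$, we have $F-z\in B$ if and only if $z\notin B$. Since $0\in B\subseteq\Z_+$, the second assertion follows.
\end{proof}

Put
$$y(v)=\pi(\hat y(v)),\qquad b_\rho=\pi(\hat b_\rho),\qquad G_\tau=\pi(\hat G_\tau),\qquad D_\tau=\bigcap_{g\in G_\tau}(g+B).$$
The generators of $B$, the number $\F(B)$, the $b_\rho$ and the members of the lists $G_\tau$ are polynomials in $n$.

\begin{prop}
\label{prop:arith}
For every $n$ the following hold.
\begin{enumerate}
\item If $v$ has sort $\tau$, then $y(v)\in D_\tau$. If $\{v_\tau:\tau\in\Theta_\rho\}$ is an edge of $\rho$, then $b_\rho-\sum_\tau y(v_\tau)\in B$.
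\item There are maps $\omega_\tau$ from $D_\tau$ to the vertices of sort $\tau$ with this property: if $\rho$ is a rule, $z_\tau\in D_\tau$ for $\tau\in\Theta_\rho$, and $b_\rho-\sum_\tau z_\tau\in B$, then the vertices $\omega_\tau(z_\tau)$ form an edge of $\rho$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (1) follows by applying $\pi$ to Lemmas \ref{lem:vertices} and \ref{lem:edges}.

For (2), let $\omega_\tau(z)$ be a vertex $v$ of sort $\tau$ with $z-y(v)\in B$ if there is one, and any vertex of sort $\tau$ otherwise. Let $\rho$ and the $z_\tau$ be as in the statement. Choose $\hat g_\tau\in\hat G_\tau$ and write $z_\tau=\pi(\hat g_\tau+\kappa_\tau)$ with $\kappa_\tau\in\K$. Then
$$\sum_\tau\pi(\kappa_\tau)\le\pi\Big(\hat b_\rho-\sum_\tau\hat g_\tau\Big)\le(2s+1)(p+1)E\Lambda.$$
On $\K$ we have $\pi(h,i)\ge\Lambda h/2$. Hence the coordinates of each $\kappa_\tau$ are at most $6s(p+1)E$ in absolute value.

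It follows that $\hat g_\tau+\kappa_\tau-\hat g$ is reduced for every $\hat g\in\hat G_\tau$. Its image is in $B$, because $z_\tau\in D_\tau$, so it lies in $\K$. By Lemma \ref{lem:vertices}, $z_\tau\in y(v)+B$ for some $v$ of sort $\tau$. Consequently $z_\tau-y(\omega_\tau(z_\tau))\in B$ for all $\tau\in\Theta_\rho$, and so $b_\rho-\sum_\tau y(\omega_\tau(z_\tau))\in B$. The vector $\hat b_\rho-\sum_\tau\hat y(\omega_\tau(z_\tau))$ is reduced, hence lies in $\K$, and Lemma \ref{lem:edges} finishes the proof.
\end{proof}

\section{Decomposing into irreducible numerical semigroups}
\label{sec:decomp}

We now construct a numerical semigroup $S=S_n$ whose decompositions reflect the covers of $V_n$. As with Kunz-coordinates (see \cite{bp}), we prescribe $S$ in each residue class separately. Here, however, the modulus is a constant $M$, and each residue class contains a finite union of translates of $MB$.

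\subsection{The construction}

Number the sorts $0,\ldots,\#\Theta-1$, and put
$$a_\tau=6(p+1)^\tau,\qquad M=6(p+1)^{\#\Theta},\qquad a_\rho=\sum_{\tau\in\Theta_\rho}a_\tau.$$
A sum of at most $p$ of the $a_\tau$, with repetitions allowed, is smaller than $M$. By uniqueness of expansions in base $p+1$,
\begin{equation}
\label{eq:sidon}
\text{two such sums that are congruent modulo $M$ have the same terms.}
\end{equation}
Choose a polynomial $\beta$ that bounds $\Lambda$, $\F(B)$, all $|y(v)|$, all $|b_\rho|$ and all $|g|$ with $g\in G_\tau$, for every $n$. Put
$$\gamma=M\,\F(B),\qquad\Delta=4M\beta,\qquad L=(p+4)\Delta,\qquad W=2pL.$$
These are multiples of $M$. Next, put
$$\fr=12W+5,\qquad\fb=8W+2L+3,\qquad w_\tau=8W+3-a_\tau.$$
For a rule $\rho$, let $f_\rho$ be $\fr$ or $\fb$ according to its color, and define
\begin{equation}
\label{eq:t}
t_\rho=f_\rho-\sum_{\tau\in\Theta_\rho}(f_\rho-w_\tau)-Mb_\rho=
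\begin{cases}
4W+1-a_\rho-Mb_\rho&\text{if $\rho$ is red,}\\
8W-2(\#\Theta_\rho-1)L+3-a_\rho-Mb_\rho&\text{if $\rho$ is blue.}
\end{cases}
\end{equation}

From now on, congruences are modulo $M$, and the \emph{class} of an integer is its remainder modulo $6$. Table \ref{table:seeds} assigns to each residue modulo $M$ some \emph{seeds} and a \emph{level}. By \eqref{eq:sidon}, each residue appears in exactly one row and has a well defined level. Only the residues $3-a_\tau$ and $3-a_\rho$ can have more than one seed.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|l|l|}
\hline
Residue & Class & Seeds & Level\\\hline
$0$ & $0$ & $0$ & $0$\\
$5$ & $5$ & $\fr-\gamma$ & $12W$\\
$1-a_\rho$, $\rho$ red & $1$ & $t_\rho$ & $4W$\\
$4+a_\rho$, $\rho$ red & $4$ & $\fr-\gamma-t_\rho$ & $8W$\\
any other $i$ of class $0$ or $1$ & $0,1$ & $6W+i$ & $6W$\\
$5-i$, for those $i$ & $5,4$ & $\fr-\gamma-6W-i$ & $6W$\\\hline
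any $i$ of class $2$ & $2$ & $5W+i$ & $5W$\\\hline
$3$ & $3$ & $\fb-\gamma$ & $8W+2L$\\
$3-a_\tau$, $\tau\in\Theta$ & $3$ & $w_\tau-Mg-\gamma$, $g\in G_\tau$ & $8W$\\
$3-a_\rho$, $\rho$ blue & $3$ & $t_\rho$ & $8W-2(\#\Theta_\rho-1)L$\\
any other $i$ of class $3$ & $3$ & $8W-L+i$ & $8W-L$\\\hline
\end{tabular}
\vspace*{0.25cm}
\caption{Seeds and levels. The representatives $i$ are taken in $[0,M-1]$.\label{table:seeds}}
\end{center}
\end{table}

We define
$$S=\bigcup_{c\text{ a seed}}(c+MB),$$
and we write $\lev(x)$ for the level of the residue of $x$. Every seed is within $3M\beta$ of its level, and $\gamma\le M\beta$. Hence, for all $x\in\Z$,
\begin{equation}
\label{eq:level}
x\in S\ \Longrightarrow\ x\ge\lev(x)-\Delta,\qquad\quad x\notin S\ \Longrightarrow\ x\le\lev(x)+\Delta.
\end{equation}
All levels are multiples of $L$, and $L>(p+3)\Delta$. We shall often use the following \emph{comparison of levels}: if $l,l_1,\ldots,l_j$ are multiples of $L$, with $j\le p+2$, and $\sum_i(l_i-\Delta)\le l+\Delta$, then $\sum_il_i\le l$. Note also that $2L<W$ and that all levels in class $3$ are at least $7W+2L$.

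\begin{lem}
\label{lem:dual}
Let $x,z\in\Z$.
\begin{enumerate}
\item If $f\in\{\fr,\fb\}$ and $x\equiv f$, then $x\notin S$ if and only if $f-x\in MB$.
\item $w_\tau-Mz\notin S$ if and only if $z\in D_\tau$.
\item If $x$ has class $0$, $1$, $4$ or $5$, then $x\notin S$ if and only if $\fr-x\in S$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $B$ is symmetric, an integer $x\equiv c$ lies outside $c+MB$ if and only if $c+\gamma-x\in MB$. This gives (1) and (2). It also gives (3), because in that case the residues of $x$ and $\fr-x$ have one seed each, and these two seeds add up to $\fr-\gamma$.
\end{proof}

\begin{lem}
\label{lem:S}
The sets $S=S_n$ form a polynomial family of numerical semigroups, with $\F(S)=\fr$ and multiplicity $m=M\,\m(B)\le\Delta$. No $S_n$ is irreducible or $m$-irreducible.
\end{lem}

\begin{proof}
By \eqref{eq:level}, $S$ is a cofinite subset of $\Z_+$. Clearly $0\in S$ and $S+MB\subseteq S$. Suppose that $x,x'\in S$ and $x+x'\notin S$. Then $x,x'\not\equiv0$, and $\lev(x)+\lev(x')\le\lev(x+x')$.

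If both levels on the left are $4W$, then $x+x'$ has class $2$ and level $5W$, which is too small. Otherwise the left side is at least $9W$, and this forces $x+x'\equiv\fr$. The classes of $x$ and $x'$ cannot be $2$ and $3$, as their levels would add up to more than $12W$. Hence $x$ has class $0$, $1$, $4$ or $5$. By Lemma \ref{lem:dual}(1), $\fr-x\in x'+MB\subseteq S$, which contradicts Lemma \ref{lem:dual}(3).

So $S$ is a numerical semigroup. It is generated by the nonzero seeds and by $M$ times the generators of $B$, and these form a fixed list of polynomials. The values of $\F(S)$ and $m$ follow from \eqref{eq:level} and Lemma \ref{lem:dual}(1).

Finally, $\fb\notin S$, and $\fr-\fb=4W-2L+2$ is not in $S$ because its level is $5W$. Since $\fr$ is odd and greater than $2m$, Propositions \ref{prop:irr} and \ref{prop:mirr} give the last assertion.
\end{proof}

\subsection{From decompositions to covers}

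For a vertex $v$ of sort $\tau$, put $x(v)=w_\tau-My(v)$. We have $|x(v)-8W|\le\Delta$, so $x(v)$ exceeds both $2m$ and $\F(S)/2$. It is a gap of $S$ by Lemma \ref{lem:dual}(2) and Proposition \ref{prop:arith}(1).

\begin{lem}
\label{lem:sound}
If $T\supseteq S$ is irreducible or $m$-irreducible, then $C_T=\{v\in V_n:x(v)\notin T\}$ is red-free or blue-free.
\end{lem}

\begin{proof}
We may assume $C_T\ne\emptyset$. Then $h=\F(T)$ is a gap of $S$ with $h\ge8W-\Delta$, so $\lev(h)\ge8W$.

Suppose first that $\lev(h)>8W$. By Lemma \ref{lem:dual}(1), $h=f-Mb$ with $f\in\{\fr,\fb\}$ and $b\in B$. If $C_T$ contained an edge $\{v_\tau\}$ of a rule $\rho$ with $f_\rho=f$, then \eqref{eq:t} and Proposition \ref{prop:arith}(1) would give
$$h-\sum_{\tau\in\Theta_\rho}\big(h-x(v_\tau)\big)=t_\rho+M\Big(b_\rho-\sum_\tau y(v_\tau)\Big)+(\#\Theta_\rho-1)Mb\in S.$$
This contradicts Lemma \ref{lem:obstruction}. So $C_T$ has no edge of the color of $f$.

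Suppose now that $\lev(h)=8W$, so that $h\le8W+\Delta$. Let $v\in C_T$ have sort $\tau$. By Lemma \ref{lem:obstruction}, $2x(v)-h\notin S$. This number is at least $8W-3\Delta$ and $L>4\Delta$, so its level is at least $8W$. If $h$ had class $4$, then $2x(v)-h$ would have class $2$ and level $5W$. Hence $h\equiv3-a_\sigma$ for some sort $\sigma$.

Then $2x(v)-h\equiv3-2a_\tau+a_\sigma$ has class $3$, and its level shows that it is congruent to $3$ or to some $3-a_{\sigma'}$. That is, $2a_\tau\equiv a_\sigma$ or $2a_\tau\equiv a_\sigma+a_{\sigma'}$. By \eqref{eq:sidon}, $\tau=\sigma$. So all the vertices of $C_T$ have the same sort, and $C_T$ contains no edge.
\end{proof}

\subsection{From covers to decompositions}

For $C\subseteq V_n$, put
$$X(C)=\{w_\tau-Mz:\ \tau\in\Theta,\ z\in D_\tau,\ \omega_\tau(z)\in C\}.$$
By Lemma \ref{lem:dual}(2), $X(V_n)$ is the set of all integers outside $S$ with class $3$ and level $8W$.

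\begin{lem}
\label{lem:hit}
Let $\rho$ be a rule, $b\in B$, and $x_1,\ldots,x_j\in X(C)$ with $j\le p$, and with $j=2$ if $\rho$ is red. If $f_\rho=t_\rho+Mb+\sum_i(f_\rho-x_i)$, then $C$ contains an edge of $\rho$.
\end{lem}

\begin{proof}
Write $x_i=w_{\tau_i}-Mz_i$ with $\omega_{\tau_i}(z_i)\in C$. Reducing the equation modulo $M$ gives $\sum_ia_{\tau_i}\equiv a_\rho$. By \eqref{eq:sidon}, the $\tau_i$ list $\Theta_\rho$ without repetition. By \eqref{eq:t}, the equation now reads $b_\rho-\sum_iz_i=b$, and Proposition \ref{prop:arith}(2) applies.
\end{proof}

\begin{lem}
\label{lem:complete}
Let $C\subseteq V_n$.
\begin{enumerate}
\item If $C$ is red-free, there is a symmetric numerical semigroup $T\supseteq S$ of multiplicity $m$ that omits $X(C)$, all the gaps of $S$ of class $0$, $1$, $4$ or $5$, and all those of class $3$ and level less than $8W$.
\item If $C$ is blue-free, there is a symmetric numerical semigroup $T\supseteq S$ of multiplicity $m$ that omits $X(C)$, all the gaps of $S$ of class $2$, and all those congruent to $\fb$.
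\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $X$ consist of $X(C)$ and the gaps of class $3$ and level less than $8W$. For $x\in X$, the number $\fr-x$ has class $2$, and
$$\fr-x\ge(12W-\lev(x))-\Delta\ge4W-\Delta.$$
We claim that $\fr$ is not in the semigroup generated by $S$ and $\fr-X$. Suppose that
$$\fr=x_0+\sum_{i=1}^j(\fr-x_i),\qquad x_0\in S,\quad x_1,\ldots,x_j\in X.$$
Then $j\le3$ by size, and $j\ge2$ because neither $\fr$ nor any element of $X$ is in $S$. Comparison of levels gives
$$\lev(x_0)+\sum_{i=1}^j(12W-\lev(x_i))\le12W.$$
If $j=3$, then $x_0$ has class $5$ and positive level, which is impossible. If $j=2$, then $x_0$ has class $1$, so necessarily $\lev(x_0)=4W$ and $\lev(x_1)=\lev(x_2)=8W$. Thus $x_0\in t_\rho+MB$ for a red rule $\rho$, and $x_1,x_2\in X(C)$. By Lemma \ref{lem:hit}, $C$ contains a red edge. This contradiction proves the claim.

By Proposition \ref{prop:irr}(2), there is a symmetric $T\supseteq S\cup(\fr-X)$ with $\F(T)=\fr$. It omits every $x$ with $\fr-x\in T$. This includes $X$ and, by Lemma \ref{lem:dual}(3), the gaps of class $0$, $1$, $4$ or $5$.

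(2) Let $Y$ be the set of gaps of class $2$. The elements of $\fb-X(C)$ have class $0$ and are at least $2L-\Delta$. Those of $\fb-Y$ have class $1$ and are at least $3W+2L-\Delta$.

Suppose that $\fb$ is the sum of some $x_0\in S$, of $j$ elements of $\fb-X(C)$, and of $l$ elements of $\fb-Y$. As in (1), $j+l\ge2$. All terms are nonnegative, so we may compare any $p+2$ or fewer of them with $\lev(\fb)=8W+2L$.
\begin{itemize}
\item If $l\ge3$, three terms from $\fb-Y$ contribute more than $9W$, which is too much.
\item If $l=2$, then $x_0$ has class $1$. Together with those two terms it contributes more than $10W$.
\item If $l=1$, then $x_0$ has class $2$ and $j\ge1$. Three of the terms contribute $5W+(3W+2L)+2L$, again too much.
\item If $l=0$, then $x_0$ has class $3$, so $\lev(x_0)\ge8W-2(p-1)L$. This excludes $j\ge p+1$. Since $j\ge2$, we also have $\lev(x_0)\le8W-2L$. Hence $x_0\in t_\rho+MB$ for a blue rule $\rho$, and Lemma \ref{lem:hit} gives a blue edge in $C$.
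\end{itemize}
All cases are impossible. So there is a symmetric $T$ with $\F(T)=\fb$ that contains $S$, $\fb-X(C)$ and $\fb-Y$. It omits $X(C)$ and $Y$. By Lemma \ref{lem:dual}(1), it also omits the gaps congruent to $\fb$.

It remains to check the multiplicity in both parts. Let $f=\F(T)$, and suppose that $x\in T$ and $0<x<m$. Then $f-x$ and $f-2x$ are not in $S$. As $m\le\Delta$, their levels are at least $\lev(f)$, by \eqref{eq:level}. If $x\equiv0$, Lemma \ref{lem:dual}(1) gives $x\in MB$, contrary to $0<x<m$. The only other possibility is that $f=\fb$ and $f-x\equiv\fr$. But then $f-2x$ has class $1$ and level at most $6W$, a contradiction.
\end{proof}

We can now summarize the construction.

\begin{theo}
\label{theo:transfer}
For every scheme there is a polynomial family $(S_n)$ such that, for all $n\in\N$:
\begin{enumerate}
\item If $k=\rr(S_n)$ or $k=\rr_m(S_n)$, then $k\ge2$ and $V_n$ has a $k$-cover.
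\item If $V_n$ has a mixed $k$-cover, then $S_n$ is an intersection of $k$ symmetric numerical semigroups of multiplicity $\m(S_n)$.
\end{enumerate}
\end{theo}

\begin{proof}
Take the family of Lemma \ref{lem:S}. If $S_n=T_1\cap\cdots\cap T_k$ is a decomposition of either kind, each gap $x(v)$ is omitted by some $T_i$. By Lemma \ref{lem:sound}, the sets $C_{T_i}$ form a $k$-cover. This proves (1).

Given a mixed cover $C_1,\ldots,C_k$, apply Lemma \ref{lem:complete}(1) to $C_1$, Lemma \ref{lem:complete}(2) to $C_2$, and an applicable part to each remaining set. The first two semigroups together omit all the gaps of $S_n$, except possibly those of class $3$ and level $8W$. Each of these lies in some $X(C_i)$ and is omitted by the $i$th semigroup. This proves (2).
\end{proof}

\section{Polynomial families and computational complexity}
\label{sec:main}

Combining the preceding sections, we obtain the main result.

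\begin{theo}
\label{theo:main}
For every $k\ge3$ there is a constant $e_k$ such that the following are equivalent for any function $\varphi:\N\to\{2,\ldots,k\}$.
\begin{enumerate}
\item There is a polynomial family with $\rr(S_n)=\varphi(n)$ for all $n$.
\item There is a polynomial family with $\rr_m(S_n)=\varphi(n)$ for all $n$.
\item For every $j$, the set $\{n:\varphi(n)\le j\}$ belongs to $\NE$.
\item There is a polynomial family with $e_k$ generators such that, for all $n$, we have $\rr(S_n)=\rr_m(S_n)=\varphi(n)$ and $S_n$ is an intersection of $\varphi(n)$ symmetric numerical semigroups of multiplicity $\m(S_n)$.
\end{enumerate}
\end{theo}

\begin{proof}
Clearly (4) implies (1) and (2), and each of these implies (3) by Lemma \ref{lem:upper}. Proposition \ref{prop:scheme} and Theorem \ref{theo:transfer} show that (3) implies (4), except that the number of generators may depend on $\varphi$.

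To remove this dependence we use a universal function. The map $J(a,b)=(a+b)^2+a$ is injective on $\N^2$. For $z=J(i,J(n,t))$, let $\varphi^*(z)$ be the least $j\in[2,k-1]$ such that the $i$th nondeterministic Turing machine accepts $(1^n,j)$ within $t$ steps. Put $\varphi^*(z)=k$ if there is no such $j$, or if $z$ is not of this form. Since $i,n,t\le z$, the function $\varphi^*$ satisfies (3). Let $(S_z^*)$ be the family that we have obtained for it, and let $e_k$ be its number of generators.

If $\varphi$ satisfies (3), there are an index $i$ and a positive polynomial $t$ such that, for $j\in[2,k-1]$, machine $i$ accepts $(1^n,j)$ within $t(n)$ steps exactly when $\varphi(n)\le j$. Then $z(n)=J(i,J(n,t(n)))$ is a polynomial and $\varphi(n)=\varphi^*(z(n))$. The family $S_n=S^*_{z(n)}$ satisfies (4).
\end{proof}

\begin{ex}
There is a polynomial family with $e_3$ generators such that $\rr(S_n)=\rr_m(S_n)$ equals $2$ when $n$ is prime and $3$ otherwise. In particular, these invariants need not be eventually quasi-polynomial.
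\end{ex}

\begin{cor}
\label{cor:nexp}
Let numerical semigroups be given by generators written in binary.
\begin{enumerate}
\item For every fixed $e\ge e_3$, deciding whether a semigroup $S$ given by at most $e$ generators satisfies $\rr(S)\le2$ is $\NEXP$-complete under polynomial time many-one reductions. The same holds for $\rr_m(S)\le2$. In particular, neither problem is in $\NP$.
\item For every $k\ge3$, it is $\NEXP$-hard to distinguish $\rr(S)=\rr_m(S)=2$ from $\rr(S)=\rr_m(S)=k$ for semigroups given by $e_k$ generators. Hence, on these inputs, no polynomial time algorithm approximates $\rr$ or $\rr_m$ from above within a factor smaller than $k/2$.
\end{enumerate}
\end{cor}

\begin{proof}
Membership in $\NEXP$ follows from Lemma \ref{lem:upper}. For hardness, let $\mathcal L\subseteq\{0,1\}^*$ be accepted in nondeterministic time $O(2^{\nu^c})$. For a word $w$ of length $\nu$, let $n(w)$ be the integer with binary expansion $1w10^{\nu^c}$. This map is injective, and $A=\{n(w):w\in\mathcal L\}$ belongs to $\NE$.

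Apply Theorem \ref{theo:main} to the function equal to $2$ on $A$ and to $k$ elsewhere. The generators of $S_{n(w)}$ are values of fixed polynomials, so they can be computed from $w$ in polynomial time. This proves (2), and the case $k=3$ gives (1).
\end{proof}

The model of \cite{bp} has $O(m^2)$ variables. The next result shows that some power of $m$ is unavoidable in the time needed to write any such model, even for a fixed number of generators.

\begin{cor}
\label{cor:ilp}
There is $\delta>0$ with the following property. No algorithm running in time $\m(S)^\delta$ times a polynomial in the input length transforms every list of $e_3$ generators of a numerical semigroup $S$ into an integer linear minimization problem with optimal value $\rr_m(S)$. The same holds for $\rr(S)$.
\end{cor}

\begin{proof}
Take $A\in\NE$ that is not accepted in nondeterministic time $O(2^\nu)$. Take a family with $e_3$ generators in which both invariants are $2$ on $A$ and $3$ elsewhere. If $n$ has $\nu$ bits, the generators of $S_n$ have $O(\nu)$ bits, and $\m(S_n)\le2^{c\nu}$ for a constant $c$.

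Feasibility of integer linear programs is in $\NP$ \cite{papa}. So the existence of a solution of value at most $2$ can be verified in nondeterministic time bounded by a fixed power $c'\geq 1$ of the size of the program. An algorithm as in the statement would therefore allow us to accept $A$ in nondeterministic time $2^{\delta cc'\nu}\nu^{O(1)}$. This is impossible for $\delta<1/(cc')$.
\end{proof}

Recall that the \emph{spectrum} of a first-order sentence is the set of cardinalities of its finite models. Jones and Selman \cite{js} proved that the spectra are exactly the sets in $\NE$.

\begin{cor}
\label{cor:spectra}
The sets of the form $\{n:\rr(S_n)\le2\}$, with $(S_n)$ a polynomial family, are exactly the first-order spectra. Moreover, there is no algorithm that, given $e_3$ polynomials defining a polynomial family, decides whether $\rr(S_n)=2$ for some $n$. Both statements also hold for $\rr_m$.
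\end{cor}

\begin{proof}
The first statement follows from Lemma \ref{lem:upper}, Theorem \ref{theo:main} and \cite{js}. For the second, let $\varphi(J(i,t))=2$ if the $i$th deterministic Turing machine halts on the empty input within $t$ steps, and let $\varphi$ be $3$ at all other arguments. Theorem \ref{theo:main} gives a family $(S_z)$ with $e_3$ generators for $\varphi$. The polynomials of the family $(S_{J(i,n)})_{n\in\N}$ can be computed from $i$. This family has a member with two components if and only if machine $i$ halts.
\end{proof}

\begin{rem}[Symmetric components]
The semigroups in Theorem \ref{theo:main}(4) are intersections of symmetric numerical semigroups, a class studied in \cite{rbsym}. Their least number of symmetric components is again $\varphi(n)$. Hence the lower bounds of Corollaries \ref{cor:nexp} and \ref{cor:ilp} also apply to minimal decompositions into symmetric semigroups, with or without the restriction on the multiplicity.
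\end{rem}

\begin{rem}[The number of generators]
The constants $e_k$ produced by the proof are very large. A semigroup with at most three generators has type at most $2$ \cite{fgh}, so $\rr(S)\le2$ (see \cite{rgs}), and $\rr(S)$ is then computable in polynomial time by Proposition \ref{prop:irr} and \cite{kannan,bw}. With four generators, $\rr(S)$ is already unbounded by Example \ref{ex:four}. We do not determine the least number of generators for which the problem is intractable, nor whether $e_k$ can be taken independent of $k$, nor which unbounded functions occur as $\rr(S_n)$.
\end{rem}

\end{document}
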